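# Coalescence sets the sensitivity limit of branching networks with weak synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** How precisely can $N$ neurons represent a weak stimulus if their connectivity may be chosen freely? We answer this question, up to constant factors, for binary excitatory neurons without refractory period, which spike upon any input event or transmitted spike. Inputs are Poisson with rate $h\le1$, and synapses transmit with probability at most $w$. For independent synapses, we prove that the Fisher information about $\ln h$ in the instantaneous stationary state is $O(N(h^{2/3}+w))$ for every connectivity. For large $N$, one critical network with a compressive input stage attains this limit at all $h\ge w^{3/2}$ simultaneously, with a cube-root response. If the synapses onto a neuron may be coordinated to avoid coalescence, the limit rises to order $Nh^{1/2}$ for $h\ge w^2$, but different intensities then compete for a fixed budget. For large $N$, tailored ensembles realize every allocation of that budget.

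---

Sensory systems must discriminate intensities that differ by many orders of magnitude, using a limited number of unreliable neurons. Recurrent excitation helps, because it amplifies and accumulates weak input. In branching networks the dynamic range of the mean response peaks at criticality [1], and it varies with topology [2] and modular structure [3].

Coalescence, the activation of one neuron by several sources at once, has been identified as an obstacle to extending this range. Zierenberg, Wilting, Priesemann and Levina showed that it pins the discriminable interval of a fully connected network near criticality [4,5]. They proposed to compensate coalescence and to combine differently tuned networks into an ensemble tailored to the stimulus statistics. Azizpour *et al.* later included fluctuations and optimized the coupling strength of a random network [6]. These studies compare particular architectures. They leave open whether a better wiring could replace compensation, whether tailoring is necessary, and whether an ensemble is the best use of the available neurons.

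Known limits on neural memory do not settle these questions. Ganguli, Huh and Sompolinsky bounded the memory of linear networks with limited signal amplitude [7], and Burak and Fiete bounded diffusion along continuous attractors [8]. Nonlinear networks can escape the linear bound by correcting errors [9]. A limit for all branching networks must therefore treat their nonlinear stochastic dynamics directly.

In this letter, we determine the order of the best sensitivity over all connectivities with bounded transmission probabilities, for a readout of the instantaneous state. First, we prove that coalescence imposes a limit that no wiring of independent synapses can overcome. Second, we construct one critical network that attains this limit at all intensities above a cutoff, so that tailoring gains only a constant factor there. Third, we show that compensation changes the exponent of the limit. Last, we characterize the sensitivity profiles that compensation allows above a cutoff, and show that tailored ensembles attain them. The upper bounds hold at every network size, without a mean-field approximation. The constructions require sufficiently many neurons.

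We consider $N$ binary neurons without refractory period, updated in steps $\Delta t=1$. In each step, every neuron receives an independent Poisson number of input events with mean $h$. Every neuron also draws a set of transmitting incoming synapses from its own fixed distribution, independently of the input, of other neurons and of other steps. It spikes if it receives an input event, or if a transmitting synapse comes from a neuron that spiked in the previous step. The synapse $j\to i$ transmits with probability
$$w_{ij}\le w\le\tfrac12 .$$
Otherwise the connectivity is arbitrary. It may contain hubs, feedforward layers, supercritical modules or disconnected parts.

Two classes of networks arise from this rule. In a *branching network*, all synapses transmit independently. In a *coordinated network*, the synapses onto the same neuron may depend on each other in any way, provided that none transmits with positive probability. This larger class is a dynamic version of the triggering model [10], and it contains coalescence compensation. Indeed, let each neuron of a pool of size $n$ listen, with probability $m<1$, to one uniformly chosen member of the pool. Then $A$ active members excite it with probability $mA/n$, which is the effect of the adaptive weights of Ref. [4].

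We measure sensitivity by the Fisher information about $\ln h$,
$$I(h)=\sum_X P_h(X)\,\big[h\,\partial_h\ln P_h(X)\big]^2 ,$$
where $P_h$ is the stationary distribution of the set $X$ of active neurons. By the Cramér–Rao bound, $I^{-1/2}$ limits the relative precision of any unbiased readout of this state. Uncoupled neurons have $I=Nh^2/(e^h-1)$, which is of order $Nh$. Throughout, $0<h\le1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and $C_0$ is a sufficiently large absolute constant.

Coalescence limits the sensitivity of every branching network.

**Theorem 1.**

*(a) Every branching network satisfies*
$$I(h)\lesssim N\,(h^{2/3}+w). \tag{1}$$

*(b) If $N\ge C_0w^{-3/2}$, there is a single branching network with $I(h)\gtrsim Nh^{2/3}$ for all $h\in[w^{3/2},1]$. Its only recurrent part is a fully connected pool with branching parameter $1-O(1/N)$. On this interval the firing rate of the pool is $\asymp h^{1/3}$.*

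*(c) If $N\ge C_0w^{-3/2}$, then for each $h\in[e^{-1/w},w^{3/2}]$ some branching network has $I(h)\gtrsim Nw$.*

The network in (b) is thus optimal up to a constant factor for every stimulus distribution on $[w^{3/2},1]$. Its feedforward stage compresses the intensity $h$ to a drive of order $h^{2/3}$, and the critical pool takes the square root of this drive. The resulting exponent $1/3$ is close to Stevens' exponent for brightness [11], although the model is too simple to count this as an explanation.

Compensating coalescence raises the limit, but makes intensities compete. Let $h_k=2^{-k}$, and call $(h_k/2,h_k]$ the $k$th octave. The index $k\ge0$ runs over all octaves with $h_k\ge w^2$. An *allocation* is a sequence $f_k\ge0$ with $\sum_kf_k\le1$.

**Theorem 2.**

*(a) Every coordinated network satisfies $I(h)\lesssim N(h^{1/2}+w)$. Moreover, it has an allocation such that*
$$I(h)\lesssim N\sqrt{f_k\,h}\qquad\text{throughout each octave }k. \tag{2}$$

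*(b) Let $N\ge C_0w^{-2}$. For every allocation there is a coordinated network with $I(h)\gtrsim N\sqrt{f_kh}$ throughout each octave $k$. It is an ensemble of coalescence-compensating pools, one per octave, which share an input layer and do not interact.*

Theorem 2 identifies the optimal tailoring. Among any $L$ octaves, one has $f_k\le1/L$, so no coordinated network stays within a constant factor of the optimum over a growing range of intensities. Suppose that the stimulus falls in octave $k$ with probability $\pi_k$. By Hölder's inequality, the mean of $1/I$ is minimized over all coordinated networks, up to a constant factor, by the ensemble with
$$f_k\propto\pi_k^{2/3}h_k^{-1/3}.$$

Amplification is necessary to reach either limit. If no spike triggers more than one spike on average, that is, $\sum_iw_{ij}\le1$ for all $j$, then even a coordinated network obeys
$$I(h)\lesssim N\,\big[h\ln(2/h)+w\big] \tag{3}$$
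(Supplemental Material S4). This covers the ensembles of Ref. [4] whose pools have at least $1/w$ neurons. For $h\ge w$, their shifted response curves carry at most a logarithmic factor more information than uncoupled neurons. The ensembles of Theorem 2 differ in that each input event is amplified before it is integrated.

These results fix the largest dynamic range at a prescribed relative precision $\delta$. Let $\Delta_\delta=-10\log_{10}h_{\min}$, where $[h_{\min},1]$ is the largest such interval on which $I\ge\delta^{-2}$. Unlike the usual 10%–90% range, this measure accounts for noise. Put $Q=N\delta^2$. For $N\ge C_0w^{-2}$ and $C_0\le Q\le1/(C_0w)$, the bounds above give the following values, up to an additive constant.

| Networks | Largest $\Delta_\delta$ in dB |
|---|---|
| Coordinated, with $\sum_iw_{ij}\le1$ | at most $10\log_{10}(Q\ln Q)$ |
| All branching networks | $15\log_{10}Q$ |
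| All coordinated networks | $20\log_{10}Q$ |

The last value is attained with $f_k\propto1/h_k$ on the covered octaves.

The limit (1) follows from a bound on how long activity remembers its origin. Color the initially active neurons in any way and run the network without input. Call a color *exclusive* at time $T$ if some spike at that time descends, through transmitting synapses, from that color and from no other.

**Theorem 3.** *In every branching network, for every initial coloring and every $T\ge1$, the expected number of exclusive colors at time $T$ is $\lesssim N(T^{-2}+w)$.*

A heuristic explains the exponents. If neurons spike with probability $p$, lineages traced backward share $Np$ possible parents per step. They merge as in Kingman's coalescent [12], and about $Np/T$ remain after $T$ steps. Each lineage is also hit by foreign activity at rate about $p$, so it stays exclusive only if $p\lesssim1/T$. This leaves $N/T^2$ colors. Adding the $NhT$ most recent inputs and minimizing over $T$ gives $Nh^{2/3}$. Compensation removes the foreign hits and gives $Nh^{1/2}$. The term $Nw$ counts colors that occupy a private module of about $1/w$ neurons. The proof (S2, S3) must allow both $p$ and the degree of privacy to vary arbitrarily along each lineage.

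Our results give criticality and tailored ensembles distinct roles. With independent synapses, one critical pool behind a compressive input stage suffices. With compensation, higher sensitivity becomes available, and tailoring is needed to use it. The theorems determine exponents, and their constants are not optimized. They concern integration by the network itself: an observer who records $\tau$ consecutive steps adds a term $O(Nh\tau)$ to each upper bound on $I$ (S1). Inhibition, refractoriness, firing thresholds above one input and general synaptic plasticity lie outside the model.

### References

[1] O. Kinouchi and M. Copelli, Nat. Phys. **2**, 348 (2006).

[2] D. B. Larremore, W. L. Shew, and J. G. Restrepo, Phys. Rev. Lett. **106**, 058101 (2011).

[3] F. V. Torres, M. Copelli, and L. L. Gollo, arXiv:2610.32328.

[4] J. Zierenberg, J. Wilting, V. Priesemann, and A. Levina, "Tailored ensembles of neural networks optimize sensitivity to stimulus statistics," Phys. Rev. Res. **2**, 013115 (2020).

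[5] J. Zierenberg, J. Wilting, V. Priesemann, and A. Levina, Phys. Rev. E **101**, 022301 (2020).

[6] S. Azizpour, V. Priesemann, J. Zierenberg, and A. Levina, "Finite integration time can shift optimal sensitivity away from criticality," arXiv:2602.09491.

[7] S. Ganguli, D. Huh, and H. Sompolinsky, Proc. Natl. Acad. Sci. USA **105**, 18970 (2008).

[8] Y. Burak and I. R. Fiete, Proc. Natl. Acad. Sci. USA **109**, 17645 (2012).

[9] T. Toyoizumi, Neural Comput. **24**, 2678 (2012).

[10] D. Kempe, J. Kleinberg, and É. Tardos, in *Proc. 9th ACM SIGKDD* (2003), p. 137.

[11] S. S. Stevens, Science **133**, 80 (1961).

[12] J. F. C. Kingman, Stoch. Process. Appl. **13**, 235 (1982).

[13] I. Di Terlizzi and M. Baiesi, J. Phys. A **52**, 02LT03 (2019).

[14] G. Last and I. Molchanov, "Poisson hulls," arXiv:2212.02150.

[15] M. Martinello *et al.*, Phys. Rev. X **7**, 041071 (2017).

[16] R. Kaas and J. M. Buhrman, Stat. Neerl. **34**, 13 (1980).

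---

# Supplemental Material

## S1. Fisher information is limited by the number of pivotal inputs

A *site* is a neuron at one time step. A site *reaches* another if the two coincide or a chain of transmitting synapses leads from the first to the second. An input event reaches whatever its site reaches. In the stationary state, a site is active exactly when some event reaches it.

In each step there is a fixed positive probability that no synapse transmits. The number of sites that reach the readout time therefore has exponential tails. This makes the stationary state unique and justifies differentiating under the expectations below.

Call an event *pivotal* if deleting it changes the state at the readout time. Equivalently, some neuron at that time is reached by this event alone. Let $Y(h)$ be the expected number of pivotal events. We use the standard formula
$$I(h)=\sup_g\frac{[h\,\partial_h\mathbb E g(X)]^2}{\operatorname{Var}g(X)} . \tag{S1}$$

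The following lemma is a version of the kinetic uncertainty relation [13], with intensity in the role of time. Pivotal points play a related role in Poisson hull estimation [14].

**Lemma 1.** *Every coordinated network satisfies $I(h)\le4h^{-2}\int_0^hs\,Y(s)\,ds$.*

*Proof.* Couple all intensities by giving each site a unit-rate Poisson process of labels in $(0,\infty)$. The events present at intensity $s$ are those with label at most $s$. Let $X_s$ be the resulting state.

Condition on all transmissions. For a nonempty set $R$ of neurons, let $\nu_R$ be the number of sites that reach exactly $R$ at the readout time. Then $X_s$ is a Markov jump process in $s$, started from $\emptyset$, with generator
$$\mathcal Lg(X)=\sum_R\nu_R\,[g(X\cup R)-g(X)].$$
Let $r(s)=\mathbb E\sum_R\nu_R\mathbf 1\{R\not\subset X_s\}$, where expectations include the transmissions. A Poisson variable $n$ of mean $s$ satisfies $\mathbb E[nF(n-1)]=s\,\mathbb EF(n)$. Applied at each site, this gives $Y(s)=s\,r(s)$.

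For a function $g$, put $g_s=e^{(h-s)\mathcal L}g$ and
$$\Gamma(s)=\mathbb E\sum_R\nu_R\,[g_s(X_s\cup R)-g_s(X_s)]^2 .$$
Then $\Gamma(s)=\partial_s\mathbb E\,g_s(X_s)^2$ and $\mathbb Eg_0(\emptyset)=\mathbb Eg(X_h)$. Hence $\int_0^h\Gamma\,ds\le\operatorname{Var}g(X_h)$.

For every $s\le h$ we also have $\partial_h\mathbb Eg(X_h)=\mathbb E\,\mathcal Lg_s(X_s)$. By Cauchy–Schwarz, its modulus is at most $\sqrt{r(s)\Gamma(s)}$. Multiplying by $2s/h$, integrating, and applying Cauchy–Schwarz again, we obtain
$$[h\,\partial_h\mathbb Eg(X_h)]^2\le\operatorname{Var}g(X_h)\int_0^h(2s/h)^2\,r(s)\,ds .$$
Equation (S1) completes the proof. ∎

The same proof applies to a record of $\tau$ consecutive steps. An event that is pivotal for the record either is pivotal for its first state or arrives during the record. Thus $Y(s)$ increases by at most $Ns\tau$, which adds $O(Nh\tau)$ to the bound on $I$.

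## S2. Weak synapses force lineages to merge

Both main upper bounds use one estimate for random genealogies. It rests on an elementary fact: if $J$ counts the occurrences among finitely many independent events, each of probability at most $\varepsilon$, then
$$\mathbb P(J\ge1)\le\varepsilon+2\sqrt{\mathbb P(J\ge2)} . \tag{S2}$$
To see this, move the events one at a time from one group to another. At some stage the probabilities $P_1,P_2$ of the two unions differ by at most $\varepsilon$. Then $\mathbb P(J\ge1)\le P_1+P_2\le\varepsilon+2\sqrt{P_1P_2}$, while $\mathbb P(J\ge2)\ge P_1P_2$.

Consider layers $t=0,\dots,T$ of $N$ sites each. Let a random history $\mathcal H$ determine a subset $V_t$ of each layer and numbers $p_x\in[0,1]$ for all sites. We assume two properties.

**(A)** For every function $F\ge0$ on $(0,1]$,
$$\mathbb E\sum_{x\in V_t}F(p_x)=\mathbb E\sum_{x\text{ in layer }t,\ p_x>0}p_xF(p_x),$$
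and $p_x>0$ on $V_t$. In particular, $\mathbb E\sum_{x\in V_t}1/p_x\le N$.

**(B)** Given $\mathcal H$, the sites $x\in V_t$, $t\ge1$, independently choose at most one parent each in $V_{t-1}$. Any particular parent has probability at most $w/p_x$.

A *lineage* is the chain of parents of a site in $V_T$. Fix $M\ge2$ and $\theta>0$, and write $\ln^+=\max(\ln,0)$. Give the step from a parent $j$ to its child $x$ the length
$$\omega_\theta(j,x)=\ln^+\frac{\min(Mp_x,\theta)}{\max(p_j,T^{-3})}\ \le\ \ell_0:=\ln(MT^3).$$
For a site $v$ on a lineage, let $H(v)$ be the greatest total length of a lineage segment from $v$ to $V_T$. The set $G(\ell)=\{v:H(v)\ge\ell\}$ is closed under taking parents. Its *leaves* are its members without a child in $G(\ell)$. Let $Z_\theta(\ell)$ be their expected number. Distinct leaves have disjoint sets of descendants, so $Z_\theta(\ell)\le N$.

**Lemma 2.** *Assume (A) and (B), and let $B=\mathbb E\sum_{t<T}\sum_{j\in V_t}[\ln^+(\theta/p_j)]^2$. For all $\ell>0$,*
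$$Z_\theta(\ell)\lesssim\frac{MwNT}{\ell}+\frac B{\ell^2}+N\Big(\frac{\ell_0}\ell\Big)^3 .$$

*Proof.* The claim is trivial for $\ell<\ell_0$, so let $\ell\ge\ell_0$. For $j\in V_t$, $t<T$, let $\Omega_j$ be the largest $\omega_\theta(j,x)$ over its children $x\in G(\ell)$, or zero if there are none. We bound $\mathbb E\sum_j\Omega_j$ from both sides.

Condition on $\mathcal H$ and on the choices of all sites in layers after $t+1$. This determines $G(\ell)\cap V_{t+1}$ and leaves the choices of these sites independent. Let $q_j$ be the conditional probability that at least two of them choose $j$. A site with $Mp_x\ge s$ chooses $j$ with probability at most $Mw/s$. If $p_j\ge\theta$, then $\Omega_j=0$. Otherwise
$$\Omega_j\le\int_{p_j}^\theta\mathbf 1\{j\text{ has a child }x\in G(\ell)\text{ with }Mp_x\ge s\}\,\frac{ds}s .$$
By (S2), the conditional mean of $\Omega_j$ is at most $Mw/p_j+2\sqrt{q_j}\,\ln^+(\theta/p_j)$.

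A finite forest has no more branching points than leaves, so $\mathbb E\sum_jq_j\le Z_\theta(\ell)$. Property (A) and Cauchy–Schwarz give
$$\mathbb E\sum_j\Omega_j\le MwNT+2\sqrt{B\,Z_\theta(\ell)} .$$

For the lower bound, start at a leaf of $G(4\ell)$ and follow a longest segment toward $V_T$, up to its last site in $G(\ell)$. That site has $H<\ell+\ell_0\le2\ell$, so the part traversed has length at least $2\ell$. Parts belonging to distinct leaves are disjoint. Hence $\mathbb E\sum_j\Omega_j\ge2\ell\,Z_\theta(4\ell)$.

Combining the two bounds yields
$$Z_\theta(4\ell)\le\frac{MwNT}{2\ell}+\frac{\sqrt{BZ_\theta(\ell)}}{\ell}\le\frac{MwNT}{2\ell}+\frac{16B}{\ell^2}+\frac{Z_\theta(\ell)}{64}.$$
Iterating from a length in $[\ell_0,4\ell_0)$, where $Z_\theta\le N$, proves the lemma. ∎

## S3. Coalescence erases the origin of activity

We now prove Theorem 3. Since there are at most $N$ colors, we may assume that $T$ exceeds a large absolute constant.

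*Genealogy.* Write $w_{ij}=1-e^{-\beta_{ij}}$. Let each synapse carry a Poisson number of signals with mean $\beta_{ij}$ in each step, and let it transmit if this number is positive. Let $V_t$ be the set of active sites in layer $t$, and let $\mathcal H$ be the whole activity history. For a site $x$ in layer $t\ge1$, put
$$\mu_x=\sum_{j\in V_{t-1}}\beta_{xj},\qquad p_x=1-e^{-\mu_x}.$$
In layer $0$, put $p_x=\mathbf 1\{x\in V_0\}$. Then (A) holds.

Order the signals that $x$ receives from active sites at random. Fixing $\mathcal H$ only prescribes, for each site separately, whether this list is empty. Given $\mathcal H$, the lists of active sites are therefore independent. The length $n_x$ of a list is Poisson with mean $\mu_x$, conditioned to be positive. Its senders are independent, with probabilities $\beta_{xj}/\mu_x$.

Declare the first sender to be the parent of $x$. Since $(1-e^{-\mu})/\mu$ decreases, $\beta_{xj}/\mu_x\le w_{xj}/p_x$, so (B) holds. Let each site inherit the color of its parent, as in the neutral theory of avalanches [15].

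*Marks.* Let $\sigma_x$ be the fraction of $\mu_x$ contributed by sites of the same color as $x$. *Mark* $x$ if it has a second sender and that sender has a different color. Given $\mathcal H$ and all parents, the marks are independent, with probabilities
$$(1-\sigma_x)\Big(1-\frac{\mu_x}{e^{\mu_x}-1}\Big)\ge\tfrac12(1-\sigma_x)\,p_x . \tag{S3}$$
The inequality follows from $1-\mu/(e^\mu-1)=\sum_{r\ge1}p^r/[r(r+1)]$, where $p=1-e^{-\mu}$.

A marked site descends from two colors, and so does every site that it reaches. Every exclusive color therefore has an unmarked lineage $x_0,\dots,x_T$.

*Exceptional colors.* We discard three kinds of colors.

(i) Discard colors that contain a site with $p_x<T^{-3}$. By (A), their expected number is at most $N/T^2$.

(ii) Let $U_t(c)$ be the sum of $1/p_j$ over the sites $j\in V_t$ of color $c$. Discard $c$ if $4w\sum_{t<T}U_t(c)>T/8$. By (A), this removes at most $32Nw$ colors on average.

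(iii) Discard any remaining color that has a lineage with
$$\sum_{t=1}^T\ln^+\frac{4\sigma_{x_t}p_{x_t}}{p_{x_{t-1}}}>\frac T4 . \tag{S4}$$

To count the third kind, condition on $\mathcal H$ and on the colors of all sites. This only requires each site to choose a parent of its own color, so the parents remain independent. A site $x\in V_t$ of color $c$ now chooses each such parent $j$ with probability at most $w/(\sigma_xp_x)$. Hence
$$\mathbb E\big[\max(1,4\sigma_xp_x/p_j)\,\big|\,\mathcal H,\text{colors}\big]\le1+4wU_{t-1}(c).$$
Multiply these bounds along the lineage of a fixed site in $V_T$ whose color survived (ii). The exponential of the sum in (S4) has conditional mean at most $e^{T/8}$. By Markov's inequality and a union bound over $V_T$, step (iii) removes at most $Ne^{-T/8}$ colors on average.

The expected number of discarded colors is thus $\lesssim N(T^{-2}+w)$.

*Shared steps.* Take an unmarked lineage of a remaining color, and put $L_t=\ln^+(2p_{x_t}/p_{x_{t-1}})$. Set $M=2$, so that $L_t\le\ell_0=\ln(2T^3)$. By telescoping,
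$$\sum_tL_t\ge T\ln2-3\ln T .$$
Call step $t$ *shared* if $\sigma_{x_t}\le1/2$. Since (S4) fails, the other steps contribute at most $T/4$. For large $T$, therefore,
$$\sum_{t\text{ shared}}L_t\ge0.4\,T. \tag{S5}$$

*Choice of scale.* For $k\ge1$, put $\theta_k=4^k/T$ and $\ell_k=2^{-k}T/8$. Let $k_*$ be the first index with $\theta_{k_*}\ge2$.

Starting at $x_0$, cut the lineage into consecutive segments $k=1,\dots,k_*$. End segment $k$ as soon as the sum of $L_t$ over its shared steps reaches $2\ell_k$. This uses a total of at most $T/4+k_*\ell_0$. Since $k_*\ell_0=O(\ln^2T)$, Eq. (S5) guarantees that all segments exist.

Let $k$ be the first index for which segment $k$ has $\omega_{\theta_k}$-length at least $\ell_k$. Such an index exists, because $\omega_{\theta_{k_*}}(x_{t-1},x_t)=L_t$. The starting site $v$ of segment $k$ then belongs to the set $G(\ell_k)$ defined with $\theta=\theta_k$.

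If $k\ge2$, segment $k-1$ has $\omega_{\theta_{k-1}}$-length less than $\ell_{k-1}$. For every $\theta$,
$$L_t\le\omega_\theta(x_{t-1},x_t)+\ln^+(2p_{x_t}/\theta)\le\omega_\theta(x_{t-1},x_t)+2p_{x_t}/\theta .$$
The sum of $p_{x_t}$ over the shared steps of segment $k-1$ is therefore at least $\theta_{k-1}\ell_{k-1}/2=2^{k-5}$. By (S3), the marking probabilities along $x_1,\dots,v$ add up to at least $2^{k-7}$.

*Counting.* Condition on $\mathcal H$ and all parents. This fixes $G(\ell_k)$ and all marking probabilities. The site $v$ lies on the ancestral line of a leaf of $G(\ell_k)$, and different colors use different leaves.

On each such line, consider the shortest initial stretch whose marking probabilities add up to at least $2^{k-7}$, if there is one. It is unmarked with probability at most $\exp(-2^{k-7})$. The expected number of remaining exclusive colors with index $k$ is thus
$$\lesssim\exp(-2^{k-7})\,Z_{\theta_k}(\ell_k).$$
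This also holds for $k=1$, where the exponential is a constant and no marks are needed.

Since $p[\ln^+(\theta/p)]^2\le\theta$, property (A) gives $B\le NT\theta_k=4^kN$. By Lemma 2,
$$Z_{\theta_k}(\ell_k)\lesssim N\big[2^kw+16^kT^{-2}+8^k(\ell_0/T)^3\big]\lesssim16^kN(w+T^{-2}).$$
The series $\sum_k16^k\exp(-2^{k-7})$ converges, which proves Theorem 3. ∎

*Proof of Theorem 1(a).* Read out the stationary network at time $T$. On average, $NhT$ events arrive at times $1,\dots,T$. Color each active neuron at time $0$ by one of the events that reach it, chosen without reference to later steps.

Suppose that an event at a time $\le0$ is pivotal. Then some neuron at time $T$ is reached by that event alone. At least one active neuron at time $0$ reaches this neuron, and all that do have the color of the event. That color is thus exclusive in the process with the later input deleted. Theorem 3 gives
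$$Y(h)\lesssim N(hT+T^{-2}+w).$$
Choose $T=\lceil h^{-1/3}\rceil$ and apply Lemma 1. ∎

## S4. Coordinated networks share one budget across intensities

Coordinated synapses can avoid the marks of S3, but lineages still merge. We apply Lemma 2 to the spikes that are gained by doubling the intensity.

Let $a(h)$ be the stationary mean fraction of active neurons, and put $d(h)=a(h)-a(h/2)$. In the coupling of S1, let $V_t$ consist of the sites at time $t$ that are active at intensity $h$ but not at $h/2$. Let $\mathcal H$ comprise both activity histories from time $-1$ to $T$. Let $p_x$ be the probability that $x\in V_t$, given both states at time $t-1$. Then (A) holds, and $\mathbb E\sum_xp_x=Nd(h)$ in each layer.

If $x\in V_t$ has transmitting synapses from $V_{t-1}$, take the sender of lowest index as its parent. Otherwise $x$ has no parent and must receive an input event itself. Fixing $\mathcal H$ conditions the synapses and inputs of each site separately. For $x\in V_t$ the conditioning event has probability $p_x$, so (B) holds.

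Labels are uniform on $(0,h)$ and independent of pivotality at intensity $h$. On average, half of the pivotal events thus have label above $h/2$. If such an event arrives at a time $\le0$, a neuron that it alone reaches at time $T$ has a lineage extending to $V_0$. Different events give different roots in $V_0$. The expected number of pivotal events at times $\le0$ is therefore at most $2R_T$, where $R_T$ is the expected number of sites of $V_0$ that lie on lineages.

Fix $D\in(0,1]$ with $D\ge d(h)$, and take $M=\theta=2D^{-1/2}$. By (A), at most $2N/T^2$ roots on average have a lineage that meets a site with $p_x<T^{-3}$. By telescoping, each other root has
$$H\ge T\ln M-3\ln T\ge\ell:=\tfrac12T\ln M,$$
once $T$ exceeds an absolute constant. These roots have distinct leaves of $G(\ell)$.

Furthermore, $p\ln^2(M/p)\le2p\ln^2(M/D)+2D$ and $\ln(M/D)\le3\ln M$. Hence $B\lesssim NTD\ln^2M$, and Lemma 2 yields
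$$R_T\lesssim N\big(D/T+T^{-2}+wD^{-1/2}\big). \tag{S6}$$
For bounded $T$ this is trivial, since $R_T\le N$.

*Proof of Theorem 2(a).* Use $Y(h)\le NhT+2R_T$ with $T=\lceil\sqrt{D/h}\,\rceil$ to obtain
$$Y(h)\lesssim N\big(\sqrt{hD}+h/D+wD^{-1/2}\big).$$
The choice $D=1$ gives $Y(h)\lesssim N(h^{1/2}+w)$. Lemma 1 then gives the first claim.

For $h\ge w^2$, choose instead
$$D(h)=\min\{1,\ d(h)+h^{1/3}+wh^{-1/2}\}.$$
This gives $Y(h)\lesssim N\sqrt{hD(h)}$. For $h<w^2$ we have $Y(h)\lesssim Nw$. In octave $k$, Lemma 1 and Cauchy–Schwarz now imply
$$I(h)^2\lesssim N^2h_kF_k,\qquad F_k=\frac1{h_k}\Big[w^2+\int_{w^2}^{h_k}D(s)\,ds\Big].$$
Since $\sum_{k:\,h_k\ge s}1/h_k\le2/s$,
$$\sum_kF_k\le2+2\int_{w^2}^1D(s)\,\frac{ds}s\lesssim1 .$$
The last step uses $\int_{w^2}^1d(s)\,ds/s\le\int_{1/2}^1a(s)\,ds/s\le\ln2$. Normalizing $F_k$ gives the required allocation. ∎

*Proof of Eq. (3).* Let $u_t$ be the largest probability, over all neurons, that a site reaches some site $t$ steps later. Fix a site $j$, and let $J$ count its transmitting synapses onto sites that reach a further $t$ steps. Then
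$$\mathbb P(J\ge1)+\mathbb P(J\ge2)\le\mathbb EJ\le u_t .$$
Given the later transmissions, $J$ counts independent events of probability at most $w$, because the targets are different neurons. Equation (S2) and Jensen's inequality give $\mathbb P(J\ge2)\ge\frac14\max\{\mathbb P(J\ge1)-w,0\}^2$.

Thus $v_t=\max(u_t-w,0)$ satisfies $v_{t+1}+v_{t+1}^2/4\le v_t$. It follows that $1/v_{t+1}\ge1/v_t+1/5$ whenever $v_{t+1}>0$, so $u_t\le w+5/(t+5)$.

A pivotal event must reach the readout time. By (S6) with $D=1$,
$$Y(h)\le Nh\sum_{t<T}u_t+2R_T\lesssim N\big[hwT+h\ln(2T)+1/T+w\big].$$
Choose $T=\lceil1/h\rceil$ and apply Lemma 1. ∎

## S5. One critical network attains the limit for independent synapses

A *projection of gain $\gamma$* from a population of size $n$ connects each of its neurons to each target by an independent synapse with $\beta=\gamma/n$. Its transmission probabilities are at most $\gamma/n$. If a fraction $z$ of the population is active, the projection excites a target with probability $1-e^{-\gamma z}$.

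*Proof of Theorem 1(b).* Let $K$ be the smallest integer with $4^{-K}\le w$, and let $n=\lfloor N/14\rfloor$. The network has three parts.

- An input layer has $n$ neurons without incoming synapses.
- For each $k=0,\dots,K$, the input layer feeds a chain of three relay populations. Each has size $n_k=\lfloor n(2^{-k}+2^{k-K})\rfloor$, and all three projections have gain $2^k$.
- A pool of $n$ neurons projects to itself with gain $1$. It receives a projection of gain $4^{-k}$ from the last relay of each chain $k$.

This uses at most $14n$ neurons, and the rest stay uncoupled. For large $C_0$, all transmission probabilities are at most $2^{K+1}/n\le4w^{-1/2}/n\le w$. The pool has branching parameter $n(1-e^{-1/n})=1-O(1/N)$. Fix $h\in[w^{3/2},1]$, so that $h\ge8^{-K}$ and $Nh\ge C_0$.

We first show that the relays compress the input with little added noise. Let $A_{k,l}$ be the active fraction in relay $l$ of chain $k$, where $l=0$ denotes the input layer. Put
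$$\phi_k(z)=1-e^{-h-2^kz},\qquad\alpha_{k,0}=1-e^{-h},\qquad\alpha_{k,l}=\phi_k(\alpha_{k,l-1}).$$
Then $\alpha_{k,l}\asymp\min(1,2^{kl}h)$ for $l\le3$, and Jensen's inequality gives $\mathbb EA_{k,l}\le\alpha_{k,l}$.

Because $\phi_k$ increases and $\phi_k(z)/z$ decreases, $|\phi_k(z)/\phi_k(\alpha)-1|\le|z/\alpha-1|$. Adding the binomial variance of each relay, we find that $e_l^2=\mathbb E(A_{k,l}/\alpha_{k,l}-1)^2$ obeys
$$e_0^2\le\frac1{n\alpha_{k,0}},\qquad e_l^2\le e_{l-1}^2+\frac1{n_k\alpha_{k,l}} .$$
Since $n_k\gtrsim2^{-k}N$, this gives $e_3^2\lesssim(h^{-1}+2^k)/N$.

The drive of the pool is $b=h+\sum_k4^{-k}A_{k,3}$. Let $b_*=h+\sum_k4^{-k}\alpha_{k,3}$. Summing geometric series on both sides of $8^kh=1$, and using Minkowski's inequality, we obtain
$$b_*\asymp h^{2/3},\qquad\mathbb E(b-b_*)^2\lesssim h^{1/3}/N .$$
The relative error is $O((Nh)^{-1/2})$, which is small for large $C_0$. As $b\le7/3$, the variable $\xi=e^{-b}$ and its mean $\bar\xi$ satisfy
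$$1-\bar\xi\asymp h^{2/3},\qquad\operatorname{Var}\xi\lesssim h^{1/3}/N. \tag{S7}$$

We next analyze the pool. All chains have the same delay, so the drives at different steps are independent. In particular, $\xi_t$ is independent of the active fraction $z_t$ of the pool. Given both, $nz_{t+1}$ is binomial with success probability $1-\xi_te^{-z_t}$.

Let $z_*\in(0,1)$ be the fixed point of $\Phi(z)=1-\bar\xi e^{-z}$. It satisfies $1-\bar\xi=\int_0^{z_*}se^s\,ds$, so $z_*\asymp h^{1/3}$. Concavity gives $\mathbb Ez\le z_*$ and, for all $z\ge0$,
$$|\Phi(z)-z_*|\le\kappa|z-z_*|,\qquad1-\kappa=(1-\bar\xi)/z_*\asymp h^{1/3}.$$
In the stationary state it follows that
$$\mathbb E(z-z_*)^2\le\kappa^2\,\mathbb E(z-z_*)^2+\operatorname{Var}\xi+z_*/n .$$
By (S7), $\mathbb E(z-z_*)^2\lesssim1/N$. Since $Nh^{2/3}\ge C_0$, the pool rate $\rho(h)=\mathbb Ez$ satisfies $c_1h^{1/3}\le\rho(h)\le c_2h^{1/3}$, with absolute constants $c_1,c_2>0$.

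Finally, $\rho(h)=1-\mathbb Ee^{-hS}$, where $S$ is the number of sites that reach a given pool neuron. Hence $\rho$ is concave. Put $\Lambda=(2c_2/c_1)^3$. For $h\le1/\Lambda$,
$$h\rho'(h)\ge\frac{\rho(\Lambda h)-\rho(h)}{\Lambda-1}\gtrsim h^{1/3}.$$
Equation (S1) with $g=z$ gives $I(h)\gtrsim Nh^{2/3}$. For $h>1/\Lambda$, the input layer alone gives $I(h)\gtrsim Nh\gtrsim Nh^{2/3}$. ∎

*Proof of Theorem 1(c).* Let $n=\lceil8/w\rceil$. If $nh>\ln2$, uncoupled neurons already give $I\gtrsim Nh\gtrsim Nw$. Otherwise, consider a fully connected module of $n$ neurons, including self-connections, with common transmission probability $v\in[0,w]$.

Let $\pi$ be the stationary probability that the module is silent. The mean return time to silence is $1/\pi$, so
$$\frac{1-\pi}\pi=(1-e^{-nh})\,E(h), \tag{S8}$$
where $E(h)$ is the mean duration of an active period. The function $E$ is nondecreasing. Indeed, the dynamics is monotone in the state and in $h$, and the initial activity is a binomial variable conditioned to be positive, which increases stochastically with $h$.

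For $v=0$ we have $\pi=e^{-nh}\ge1/2$. We claim that $\pi\le1/2$ for $v=w$. A binomial variable reaches the integer part of its mean with probability at least $1/2$ [16]. With at least this probability, an activity $A\le1/w$ at least doubles in one step, and an activity $A\ge1/w$ rises to at least $n/2$. An active period therefore reaches $n/2$ with probability at least $w/4$.

From there, each neuron is silent in the next step with probability at most $e^{-4}$. The activity drops below $n/2$ with probability at most $2^ne^{-2n}\le e^{-n}$ per step. Thus $E(h)\ge we^n/4$, and the right side of (S8) is at least $he^{8/w}\ge1$. This proves the claim.

By continuity, some $v\in[0,w]$ gives $\pi=1/2$. For this $v$, the indicator of silence alone carries Fisher information
$$\pi(1-\pi)\Big[h\,\partial_h\ln\frac{1-\pi}\pi\Big]^2\ge\frac14\Big(\frac{nh}{e^{nh}-1}\Big)^2\ge\frac{(\ln2)^2}4 .$$
Taking $\lfloor N/n\rfloor\gtrsim Nw$ independent modules completes the proof. ∎

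## S6. Tailored ensembles realize every allocation

We prove Theorem 2(b). Given an allocation $f_k$, put
$$\varphi_k=f_k+h_k^{1/2}+wh_k^{-1/2},\qquad\epsilon_k=\sqrt{h_k/\varphi_k},\qquad\gamma_k=\epsilon_k/h_k .$$
Then $\sum_k\varphi_k<8$, $\varphi_k\ge2\sqrt w$, $0<\epsilon_k\le1$ and $1\lesssim\gamma_k\le1/w$.

Take an input layer of $n=\lfloor N/9\rfloor$ neurons. For each octave, take a coalescence-compensating pool of size $n_k=\lfloor\varphi_kn\rfloor$ with $m_k=1-\epsilon_k$. The input layer projects to this pool with gain $\gamma_k$. Any remaining neurons stay uncoupled. For $N\ge C_0w^{-2}$, we have $n_k\asymp\varphi_kN$, and both $\gamma_k/n$ and $m_k/n_k$ are at most $w$.

Fix $h$ in octave $k$. Let $A_t$ and $z_t$ be the active fractions of the input layer and of pool $k$, and put $\xi_t=e^{-h-\gamma_kA_t}$. Then $\xi_t$ is independent of $z_t$. Given both, $n_kz_{t+1}$ is binomial with success probability $1-\xi_t(1-m_kz_t)$.

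Write $\mathbb E\xi=e^{-b(h)}$, where
$$b(h)=h-n\ln\big[1-(1-e^{-h})(1-e^{-\gamma_k/n})\big].$$
In octave $k$, both $b$ and $hb'$ are $\asymp\gamma_kh\asymp\epsilon_k$. The conditional mean of $z_{t+1}$ is linear in $z_t$, so the stationary mean is exactly
$$\mathbb Ez=\frac{e^b-1}{e^b-1+\epsilon_k},\qquad h\,\partial_h\mathbb Ez=\frac{hb'\,e^b\,\epsilon_k}{(e^b-1+\epsilon_k)^2}\asymp1 .$$

The slope of that conditional mean is at most $m_k$, and $\operatorname{Var}\xi\le\gamma_k^2h/n$. The law of total variance gives
$$\operatorname{Var}z\le m_k^2\operatorname{Var}z+\frac{\gamma_k^2h}n+\frac1{n_k}.$$
Since $\gamma_k^2h_k=1/\varphi_k$ and $1-m_k^2\ge\epsilon_k$, we obtain $\operatorname{Var}z\lesssim1/(N\varphi_k\epsilon_k)$. Equation (S1) with $g=z$ yields
$$I(h)\gtrsim N\varphi_k\epsilon_k=N\sqrt{\varphi_kh_k}\ge N\sqrt{f_kh},$$
which proves Theorem 2(b). ∎
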